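\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\tg}{\tilde g}

\title{Does adversarial data make constant-depth circuits harder to learn?\\[4pt]
\large Malicious noise, nasty noise, and the Linial--Nisan conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
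We study the learning of constant-depth circuits from data that are adversarial in two ways:
\begin{itemize}
\item the \emph{sample} suffers malicious or nasty noise, and may also be flooded with adversarially placed, correctly labeled examples; and
\item the \emph{distribution} is unknown, apart from an upper bound on its low-degree moments.
\end{itemize}
Fix a depth $d\ge2$ and let $k=O\big((\log m)^{d-1}(\log(1/\varepsilon)+(\log\log m)^5)\big)$. We show that every depth-$d$, size-$m$ circuit has a single degree-$k$ polynomial that $\varepsilon$-approximates it under all such distributions. This has three consequences.
\begin{enumerate}
\item From such data, these circuits can be learned in time $n^{O(k)}$ to the error of exhaustive search. This nearly matches the exponent of the low-degree algorithm on noiseless uniform examples.
\item Every $2k$-wise independent distribution $\varepsilon$-fools these circuits. This gives the exponent $d-1$ conjectured by Linial and Nisan in 1990, at every depth; the best published exponent for general $d$ is $3d+O(1)$. Our bound is optimal up to a constant factor once $\varepsilon\le2^{-(\log\log m)^5}$, and up to a factor $(\log\log m)^5$ at constant error.
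\item These circuits have an explicit pseudorandom generator with seed length $\widetilde O((\log m)^{d-1})\cdot\log(1/\varepsilon)+O(\log\log n)$. At constant error the previous exponent was $d$, and any exponent below $d-1$ would improve the exponent in H\aa stad's circuit lower bound.
\end{enumerate}
The main tool is a maximal inequality for the commutators of a smooth degree cutoff with the gates of a circuit. It replaces the union bound at the output gate.
\end{abstract}

\section{Introduction}

The \emph{malicious} noise model of Valiant \cite{Val85,KL93} and the \emph{nasty} noise model of Bshouty, Eiron and Kushilevitz \cite{BEK02} describe a learner whose data have passed through the hands of an adversary. In effect, a malicious adversary inserts examples, while a nasty adversary both inserts and deletes them. Blanc, Huang, Malkin and Servedio \cite{BHMS26} showed that the two models are equivalent for efficient distribution-independent learners. They also showed that, if one-way functions exist, the models can be far apart under a fixed distribution. Their equivalence views deletions as a change of distribution. This suggests that a robust learner should rely on the distribution as little as possible.

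For rich concept classes some reliance seems unavoidable. Consider AND/OR circuits of depth $d$ and size $m$ over $\bits^n$. Even for $d=3$, and even without noise, the known distribution-independent learners take exponential time \cite{CFPS26}. Under the uniform distribution, the low-degree algorithm of Linial, Mansour and Nisan \cite{LMN93} runs in time $n^{O(k_0)}$, where by a theorem of Tal \cite{Tal17}
\[
k_0=O\big((\log m)^{d-1}\log(1/\varepsilon)\big).
\]

\noindent{\bf This paper: Assuming only low-degree moments.}
In time $n^{O(k_0)}$ a learner can compute the moments of its data up to degree $O(k_0)$, and it can discard examples that inflate them. An adversary can keep all of these moments correct while concentrating the data on a tiny, carefully chosen subset of the cube.

\begin{quote}
{\bf Question:} Is control of the moments of degree about $k_0$ enough to learn depth-$d$, size-$m$ circuits, whatever else the adversary does to the data?
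\end{quote}

An older question lies underneath this one. Linial and Nisan \cite{LN90} conjectured that such circuits cannot distinguish a $(\log m)^{d-1}$-wise independent distribution from the uniform distribution with constant advantage. Bazzi \cite{Baz09} and Braverman \cite{Bra10} proved that some power of $\log m$ suffices, but the conjectured power has remained open. We answer both questions positively, up to $\log\log m$ factors.

\subsection{Overview of results}

Throughout, $d\ge2$ is a constant, and $O(\cdot)$ may hide a dependence on $d$. For a sufficiently large constant $C=C(d)$, put
\[
k_d(m,\varepsilon):=\Big\lceil C(\log m)^{d-1}\big(\log(1/\varepsilon)+(\log\log m)^5\big)\Big\rceil .
\]
Call a distribution $\cD$ \emph{$(k,\Lambda)$-bounded} if $\E_{\cD}[p^2]\le\Lambda\,\E_{\mathrm{uniform}}[p^2]$ for every polynomial $p$ of degree at most $k$. Every $2k$-wise independent distribution is $(k,1)$-bounded. Deleting an $\eta$ fraction of the mass only changes $\Lambda$ to $\Lambda/(1-\eta)$.

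\medskip\noindent{\bf Learning from adversarial data.}
Our first result answers the question above.

\begin{theorem}[Learning, informal version of Theorem~\ref{thm:learn}]\label{thm:learn-inf}
Let $\Lambda,Q\ge1$ and $k=O(k_d(m,\varepsilon/(\Lambda Q)))$. One algorithm, running in time $n^{O(k)}$, learns depth-$d$, size-$m$ circuits under every $(k,\Lambda)$-bounded distribution. Its error is at most $2\eta+\varepsilon$ with $\eta$-rate nasty noise, and at most $\eta/(1-\eta)+\varepsilon$ with $\eta$-rate malicious noise. These bounds persist if the adversary also enlarges the data set by a factor $Q$ using correctly labeled examples of its choice.
\end{theorem}

These are the error bounds achieved by exhaustive search \cite{KL93,BEK02}.

\medskip\noindent{\bf One polynomial for all distributions.}
Theorem~\ref{thm:learn-inf} rests on our main structural result.

\begin{theorem}[Universal approximation, informal version of Theorem~\ref{thm:main}]\label{thm:main-inf}
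For every depth-$d$, size-$m$ circuit $f$ there is a polynomial $P$ of degree at most $k=k_d(m,\varepsilon)$ such that $\E_{\cD}|f-P|\le\Lambda\varepsilon$ for every $\Lambda$ and every $(k,\Lambda)$-bounded distribution $\cD$.
\end{theorem}

The polynomial $P$ is a truncation of the Fourier expansion of $f$, with a smooth cutoff when $\varepsilon$ is not very small.

\medskip\noindent{\bf The Linial--Nisan conjecture.}
A distribution \emph{$\varepsilon$-fools} $f$ if the mean of $f$ under it is within $\varepsilon$ of the uniform mean.

\begin{theorem}[Bounded independence]\label{thm:LN}
Every $2k_d(m,\varepsilon)$-wise independent distribution $\varepsilon$-fools every depth-$d$, size-$m$ circuit.
\end{theorem}

An example of Mansour \cite{LV96}, recalled in Section~\ref{sec:prg}, shows that independence $\Omega((\log m)^{d-1}\log(1/\varepsilon))$ is necessary for $2^{-\sqrt m/4}\le\varepsilon\le1/4$. So the only possible slack in that range is the additive $(\log\log m)^5$ in the second factor of $k_d$.

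\medskip\noindent{\bf Pseudorandom generators.}
All polynomials in our proof have small spectral norm, so the proof also applies to small-bias distributions.

\begin{theorem}[Generators]\label{thm:prg}
There is an explicit generator that $\varepsilon$-fools depth-$d$, size-$m$ circuits on $n$ variables with seed length
\[
O\big((\log m)^{d-1}\big(\log(1/\varepsilon)+(\log\log m)^5\big)\log\log m+\log\log n\big).
\]
\end{theorem}

At constant error, seed length $(\log m)^{d-1-c}$ with $c>0$ would give a function in $\mathsf{NP}$ on $s$ bits that needs depth-$d$ size $\exp(\Omega(s^{1/(d-1-c)}))$. This would improve the exponent $1/(d-1)$ of H\aa stad \cite{Has86}.

\subsection{Related work}

\noindent{\bf Bounded independence.}
Bazzi \cite{Baz09} showed that $O(\log^2(m/\varepsilon))$-wise independence fools depth two, and Razborov \cite{Raz09} simplified the proof. For general $d$, Braverman \cite{Bra10} obtained $(\log(m/\varepsilon))^{O(d^2)}$, Tal \cite{Tal17} obtained $O(\log(m/\varepsilon))^{3d+3}$, and Harsha and Srinivasan \cite{HS19} obtained $(\log m)^{3d+O(1)}\log(1/\varepsilon)$. The proofs for general $d$ use probabilistic polynomials, which we do not need.

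\noindent{\bf Generators.}
A long line of work, including \cite{Nis91,DETT10,TX13,ST19,Kel21}, led to Lyu's seed length $O((\log m)^{d-1}\log(m/\varepsilon)\log\log m)$ \cite{Lyu22}. Up to $\log\log m$ factors, Theorem~\ref{thm:prg} replaces $\log(m/\varepsilon)$ by $\log(1/\varepsilon)$.

\noindent{\bf Robust learning.}
Klivans, Stavropoulos and Vasilyan \cite{KSV25} learned constant-depth circuits with nasty noise under the uniform distribution using Braverman's theorem. For that setting, time $n^{O(k_0)}$ is already known \cite{KSTV25}, even with the optimal error for randomized hypotheses \cite{Bla26,KSTV26}. For flooding, which \cite{KSTV25} call heavy contamination, and for distribution shift \cite{CGK26}, the known algorithms use sandwiching polynomials and inherit the larger exponents above. Our algorithm is the familiar combination of spectral filtering \cite{DK23,KSTV25} with $L_1$ regression \cite{KKMS08}. What is new in Theorem~\ref{thm:learn-inf} is the degree at which it succeeds.

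\noindent{\bf Techniques.}
The telescoping in Lemma~\ref{lem:small} is in the spirit of the product decomposition of Forbes and Kelley \cite{FK18}. Sheshadri \cite{She26} applies a degree cutoff outside a selected term to derandomize sunflower lemmas. Expansions in iterated commutators are standard in operator theory, and our cutoff function is classical \cite[Theorem~1.3.5]{Hor83}. To our recollection, commutators with a degree grading also appear in OpenAI's preprint on the Gotsman--Linial conjecture \cite{Ope26}; we use no result from it.

\subsection{Future Work}

At constant error we fall short of the literal Linial--Nisan conjecture by a factor $(\log\log m)^5$. We have not optimized the exponent $5$, but removing the factor seems to need a new idea, since the loss starts with the derivatives of a compactly supported cutoff. It would also be interesting to replace the uniform reference measure by one fitted to the data. Our results say nothing about completely arbitrary distributions.

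\section{Technical Overview}

\subsection{Proof sketch for Theorem~\ref{thm:learn-inf}}

The learner lowers the weights of examples until the weighted data set has bounded low-degree moments. This costs very little clean weight. Theorem~\ref{thm:main-inf} then applies to the weighted data set itself, inserted points included. So $L_1$ regression fits it almost as well as the target circuit does.

\subsection{Proof sketch for Theorem~\ref{thm:main-inf}}

For a linear operator $\Phi$ and a function $g$, write $[\Phi,g]q=\Phi(gq)-g\,\Phi q$. If $\Phi$ is a degree cutoff, the approximation error $\Phi f-f$ equals $[\Phi,f]1$.

\medskip\noindent{\bf Small errors.}
Commutators obey a product rule, so $[\Phi,f]1$ expands into one term for each leaf of the formula. Each term is a Boolean function times a low-degree polynomial of tiny norm, and such a polynomial stays tiny under any bounded distribution. Summing over leaves loses a factor $\mathrm{poly}(m)$, which puts $\log(m/\varepsilon)$ in the degree. This is optimal for $\varepsilon\le1/m$. It is also affordable for the depth-$(d-1)$ gates $g_i$ below the output of $f=\bigvee_i g_i$. At the output gate it is too expensive.

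\medskip\noindent{\bf The output gate.}
Here we take $\Phi$ to be a smooth function of the noise operator, and we prove an exact expansion
\[
[\Phi,p]q(x)=\sum_{t\ge1}\langle J_tp_x,\;Z_tq(x)\rangle ,
\]
where $p$ is the low-degree part of a gate $g_i$. The second factor does not depend on the gate. The first does not depend on $q$; it is a $t$-th order difference of $p$ under slight noise around $x$. It remains to bound the \emph{maximum} of the first factor over the $m$ gates.

For this we need a moment of order about $(\log m)/t$. Under the uniform distribution, the switching lemma and the Schwarz lemma bound it. Its degree is far too high for our assumption on $\cD$ to apply directly. However, the moment is a linear combination, of modest weight, of ANDs of shifted copies of $g_i$. These ANDs still have depth $d-1$, so the small-error argument transfers the moment bound to $\cD$.

\subsection{Proof sketch for Theorems~\ref{thm:LN} and~\ref{thm:prg}}

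Under a $2k$-wise independent distribution, $f$ is close to $P$, and $P$ has its uniform mean. A small-bias distribution changes each step by at most the bias times a spectral norm.

\section{Definitions and preliminaries}

Random variables are set in bold, and logarithms are to base $2$. Expectations without a subscript are over uniform $\bx\in\bits^n$.

\subsection{Fourier analysis and dominated measures}

For $p=\sum_S\hat p(S)\chi_S$ write $\|p\|^2=\E[p^2]$ and $\spn p=\sum_S|\hat p(S)|$. The spectral norm satisfies $\spn{pq}\le\spn p\spn q$. The parts of $p$ of degree at most $s$ and at least $s$ are $p^{\le s}$ and $p^{\ge s}$; for vector-valued functions we take them coordinatewise. The Euclidean norm of a vector is $|\cdot|$. The coordinatewise product of two points is $xy$, and $p_x$ is the shifted function $y\mapsto p(xy)$.

\begin{definition}[Dominated measures]
A nonnegative measure $\nu$ on $\bits^n$ is \emph{$(k,\zeta)$-dominated} if $\int p^2\,d\nu\le\|p\|^2+\zeta\spn p^2$ for all $p$ of degree at most $k$.
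\end{definition}

We always have $\zeta\le1$, so $\nu$ has total mass at most $2$. The uniform distribution is dominated, and so is every shift of a dominated measure. A distribution $\cD$ is $(k,\Lambda)$-bounded exactly when $\cD/\Lambda$ is $(k,0)$-dominated.

\subsection{Learning with malicious and nasty noise}

Clean examples are independent pairs $(\bx,f(\bx))$ with $\bx\sim\cD$. With \emph{$\eta$-rate malicious noise}, each example is independently selected with probability $\eta$ and replaced by a pair of the adversary's choice. With \emph{$\eta$-rate nasty noise}, the adversary sees all $N$ clean examples and chooses which to replace; the number replaced must have marginal distribution $\mathrm{Bin}(N,\eta)$. The error of a hypothesis $h$ is $\Pr_{\bx\sim\cD}[h(\bx)\ne f(\bx)]$.

\subsection{Circuits and random restrictions}

Circuits have unbounded fan-in AND and OR gates, literals as inputs, and output in $\{0,1\}$. Their size is the number of wires. Let $\cC(d,m)$ consist of the constants and the functions computed by \emph{formulas} of depth at most $d$ with at most $m$ leaves. This class is closed under negation and shifts. A depth-$d$, size-$m$ circuit unfolds into a formula in $\cC(d,m^d)$.

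A \emph{$p$-random restriction} $\bm\rho$ leaves each variable free independently with probability $p$ and sets the others uniformly. We write $\DT$ for decision-tree depth.

\begin{fact}\label{fact:ac0}
For each $d\ge1$ there is a constant $C_d\ge2$ with the following property. Let $m\ge4$, $g\in\cC(d,m)$ and $\lambda=\lambda_d(m):=C_d(\log m)^{d-1}$. For all $p\in[0,1]$ and all integers $s\ge0$:
\begin{enumerate}
\item[(a)] $\Pr[\DT(g|_{\bm\rho})\ge s]\le(p\lambda)^s$ for a $p$-random restriction \cite{Ros17,HMS23};
\item[(b)] $\|g^{\ge s}\|^2\le2\cdot2^{-s/\lambda}$ and $\sum_{|S|=s}|\hat g(S)|\le2\lambda^s$ \cite{Tal17}.
\end{enumerate}
\end{fact}

The \emph{canonical tree} of an ordered DNF repeatedly takes the first term not yet falsified, queries its free variables, and stops if that term is satisfied. Each leaf therefore determines the first satisfied term, or that there is none.

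\begin{fact}[Switching lemma \cite{Has86}, in the form of \cite{Bea94,Tha09}]\label{fact:switch}
For a DNF of width at most $r$ and $p<1/9$, the canonical tree after a $p$-random restriction has depth at least $s$ with probability at most $(9pr)^s$.
\end{fact}

\begin{fact}[\cite{LMN93,Tal17}]\label{fact:lmn}
If $h$ is $\{0,1\}$-valued and $\bm\rho$ is $p$-random, then $\|h^{\ge s}\|^2\le2\Pr[\DT(h|_{\bm\rho})\ge\lfloor ps\rfloor]$ for every $s\ge0$.
\end{fact}

\section{Learning from adversarial data: Proof of Theorem~\ref{thm:learn-inf}}

We first state the formal version of the approximation theorem. It is proved in Section~\ref{sec:main}.

\begin{theorem}[Formal version of Theorem~\ref{thm:main-inf}]\label{thm:main}
For each $d\ge2$, the following holds if $C=C(d)$ is large enough. Let $m\ge4$, $0<\varepsilon\le1/2$, $k=k_d(m,\varepsilon)$ and $\zeta=(\log m)^{-Ck}$. For every depth-$d$, size-$m$ circuit $f$ there is a polynomial $P$ of degree at most $k$, with $\E[P]=\E[f]$ and $\spn P\le\varepsilon/\zeta$, such that
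\[
\int|f-P|\,d\nu\le\varepsilon\qquad\text{for every $(k,\zeta)$-dominated measure }\nu .
\]
\end{theorem}

The learning guarantee is cleanest for a general adversary that deletes and inserts examples.

\begin{theorem}[Formal version of Theorem~\ref{thm:learn-inf}]\label{thm:learn}
Let $\Lambda,Q\ge1$ and $0<\varepsilon,\delta\le1/2$. Put $k=k_d(m,\varepsilon^2/(2\Lambda Q))$ and $M=\sum_{j\le k}\binom nj$. Let $\cD$ be $(k,\Lambda)$-bounded and let $f$ be a depth-$d$, size-$m$ circuit. Draw $N\ge C'M^2\varepsilon^{-2}\log(M/\delta)$ clean examples, where $C'$ is a large absolute constant. An adversary deletes $a$ of them and inserts others, producing $N'\le QN$ examples of which $b$ disagree with $f$. With probability at least $1-\delta$, the algorithm of Figure~\ref{fig:alg} outputs a hypothesis with error at most $(a+b)/N+3\varepsilon$. It uses at most $N'+1$ eigenvector computations and one linear program, all of size $\mathrm{poly}(M,N')$.
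\end{theorem}

\begin{figure}[ht]
\begin{tcolorbox}[colback=white,boxrule=0.25mm]
\textbf{Input:} Examples $(x_j,y_j)_{j\le N'}$ with $y_j\in\{0,1\}$, and parameters $k,\Lambda,\varepsilon$.

\smallskip
\textbf{1. Filter:} Set $\Gamma=2\Lambda N'/\varepsilon$ and all weights $\omega_j=1$. While some $p$ of degree at most $k$ has $\|p\|=1$ and $\sum_j\omega_jp(x_j)^2>\Gamma$, let $\mu=\max_{j:\omega_j>0}p(x_j)^2$ and replace each $\omega_j$ by $\omega_j(1-p(x_j)^2/\mu)$.

\smallskip
\textbf{2. Regress:} Find $q$ of degree at most $k$ minimizing $\sum_j\omega_j|q(x_j)-y_j|$.

\smallskip
\textbf{3. Round:} Output $h=\mathbf 1[q\ge\theta]$ for the threshold $\theta$ with least weighted error.
\end{tcolorbox}
\caption{The learning algorithm.}\label{fig:alg}
\end{figure}

\begin{proof}
With probability $1-\delta$ the clean sample has two properties. First, by Hoeffding's inequality, its moment matrix of degree-$k$ characters is entrywise within $1/M$ of the true one. Hence $\sum_{\mathrm{clean}}p(x)^2\le2\Lambda N\|p\|^2$ whenever $\deg p\le k$. Second, every degree-$k$ threshold function has true error at most its empirical error plus $\varepsilon$, because this class has VC dimension at most $M$.

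Each round of Step~1 zeroes a weight, so there are at most $N'$ rounds. A round removes total weight more than $\Gamma/\mu$ and clean weight at most $2\Lambda N/\mu$. Over all rounds, the clean weight removed is therefore at most $(2\Lambda N/\Gamma)N'=\varepsilon N$.

After Step~1, the measure placing mass $\omega_j/\Gamma$ at each $x_j$ is $(k,0)$-dominated. The polynomial $P$ of Theorem~\ref{thm:main} thus satisfies
\[
\sum_j\omega_j|P(x_j)-f(x_j)|\le\Gamma\varepsilon^2/(2\Lambda Q)\le\varepsilon N .
\]
So the optimum in Step~2 is at most $b+\varepsilon N$. A uniform threshold in $[0,1]$ misclassifies example $j$ with probability at most $|q(x_j)-y_j|$, so $h$ has weighted error at most $b+\varepsilon N$. Adding the deleted examples and the removed clean weight, $h$ errs on at most $a+b+2\varepsilon N$ clean examples. The second property finishes the proof.
\end{proof}

For nasty noise, $a,b\le(\eta+\varepsilon)N$ with high probability. For malicious noise we may assume $\eta\le1/2$, and we take the unreplaced examples as the clean sample. Then $a=0$, and with high probability $b/N\le\eta/(1-\eta)+\varepsilon$ and $N'\le3N$. Further correctly labeled examples change neither $a$ nor $b$. Rescaling $\varepsilon$ and $Q$ gives Theorem~\ref{thm:learn-inf}.

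\section{One polynomial for all dominated measures: Proof of Theorem~\ref{thm:main-inf}}\label{sec:main}

We prove Theorem~\ref{thm:main}. Replacing $m$ by the larger of $m^d$ and a constant depending on $d$ only affects $C$. So we assume that $f\in\cC(d,m)$ and that $m$ is sufficiently large.

\subsection{Small errors}

\begin{lemma}\label{lem:small}
Let $d\ge1$, $g\in\cC(d,m)$ and $\lambda=\lambda_d(m)$. If $w$ is a positive integer and $\nu$ is $(w+1,\zeta)$-dominated, then
\[
\int(g-g^{\le w})^2\,d\nu\le m^2\big(2\cdot2^{-w/\lambda}+4\zeta\lambda^{2w+2}\big).
\]
\end{lemma}

\begin{proof}
Let $Uq=q^{\le w}$, so that $g^{\le w}-g=[U,g]1$. We have $[U,1-a]=-[U,a]$, and by telescoping,
\[
\Big[U,\prod_ia_i\Big]q=\sum_i\Big(\prod_{j<i}a_j\Big)\,[U,a_i]\Big(q\prod_{j>i}a_j\Big).
\]
An AND gate is the product of its inputs, and the complement of an OR gate is the product of the complements of its inputs. Applying the two rules from the output down to the leaves gives
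\[
g^{\le w}-g=\sum_{\text{leaves }v}b_v\cdot[U,l_v]q_v .
\]
Here $l_v$ is the literal at $v$, and $b_v$ is $\{0,1\}$-valued. The function $q_v$ is an AND of disjoint proper subformulas of $g$ or their negations, so $q_v\in\cC(d,m)$.

For a literal $l=(1\pm x_i)/2$, checking each character gives
\[
[U,l]q=\pm\frac{x_i}2\Bigg(\sum_{S\ni i,\ |S|=w+1}\hat q(S)\chi_S-\sum_{S\not\ni i,\ |S|=w}\hat q(S)\chi_S\Bigg).
\]
So $[U,l_v]q_v$ has degree at most $w+1$. By Fact~\ref{fact:ac0}(b), its squared norm is at most $2\cdot2^{-w/\lambda}$ and its spectral norm is at most $2\lambda^{w+1}$. Apply Cauchy--Schwarz to the sum over leaves, and then domination.
\end{proof}

If $\varepsilon<1/m$, Theorem~\ref{thm:main} follows with $P=f^{\le w}$ and $w=O(\lambda_d(m)\log(1/\varepsilon))$. Indeed, the bound in the lemma is then at most $\varepsilon^2/2$, the measure $\nu$ has mass at most $2$, and $\spn P\le(\log m)^{O(w)}$. \emph{From now on $\varepsilon\ge1/m$.}

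\subsection{The ingredients for the output gate}

Replacing $f$ and $P$ by $1-f$ and $1-P$ if necessary, and merging gates, we write $f=\bigvee_ig_i$. There are at most $m$ gates $g_i\in\cC(d-1,m)$, and each has an AND at the top. Consequently,
\begin{equation}\label{eq:closure}
\text{a product of at most $m$ shifts of $g_i$ lies in }\cC(d-1,m^2).
\end{equation}

\noindent{\bf Parameters.} Set
\begin{gather*}
\ell=\lceil\log m\rceil,\qquad\lambda=\lambda_{d-1}(m^2),\qquad K=100d\log\log m,\qquad\beta=\frac1{1000K^4},\\
w=\lceil8\lambda\ell\log(1/\beta)\rceil,\qquad L=10^6\Big(\frac w\beta+\lambda\ell\log\frac1\varepsilon\Big),\qquad\xi=\beta^{6\ell},\qquad\tau=\Big(\frac\varepsilon{100}\Big)^4 .
\end{gather*}
Since $\lambda\ell=O((\log m)^{d-1})$, we have $3L\le k$ when $C$ is large. Also $w\le(\log m)^d$ and $\xi\le m^{-50}$.

\medskip\noindent{\bf A convention for $\zeta$.}
We will apply domination only to polynomials of degree at most $3L$, or to the coordinates of a vector of such polynomials. Each time, the sum of the spectral norms involved is $(\log m)^{O(L)}$. So for large $C$ the total additive term due to $\zeta$ is at most
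\[
\zeta_*:=\beta^{12w}.
\]
For Theorems~\ref{thm:learn-inf} and~\ref{thm:LN} one may read $\zeta_*$ as $0$.

By Lemma~\ref{lem:small}, for every dominated $\nu$,
\begin{equation}\label{eq:inner}
\int(G-G^{\le w})^2\,d\nu\le m^4(2\beta^{8\ell}+\zeta_*)\le\xi\qquad\text{for all }G\in\cC(d-1,m^2).
\end{equation}
Write $\tg_i=g_i^{\le w}$ and $e_i=g_i-\tg_i$. Then $\int e_i^2\,d\nu\le\xi$, and in particular $\|e_i\|^2\le\xi$. Let
\[
W_i=g_i\prod_{j<i}(1-g_j)\in\cC(d,m)
\]
indicate that $g_i$ is the first satisfied gate. The $W_i$ have disjoint supports and sum to $f$.

We need three lemmas, which are proved in Sections~\ref{sec:expand}--\ref{sec:tail}.

\begin{lemma}[Commutator expansion]\label{lem:expand}
There is an operator $\Phi\chi_S=\varphi(|S|)\chi_S$ with $0\le\varphi\le1$, $\varphi(0)=1$, and $\varphi(s)=0$ for $s\ge2L$, for which the following holds. For $t=1,\dots,2w$ there are linear maps $J_t$, from functions to vectors, and $Z_t$, from functions to vector-valued functions, such that:
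\begin{enumerate}
\item[(i)] If $\deg p\le w$, then $[\Phi,p]q(x)=\sum_{t=1}^{2w}\langle J_tp_x,Z_tq(x)\rangle$ for all $q$ and $x$.
\item[(ii)] $Z_tq$ has Fourier support in degrees $[L/2,2L]$, and $\E|Z_tq(\bx)|^2\le K^{2t}\|q^{\ge L/2}\|^2$.
\item[(iii)] There are reals $\alpha_0,\dots,\alpha_t$ with $\sum_a|\alpha_a|\le3^t$, and probability distributions $\Pi_{a,b}$ and $\mu_t$, such that for every $h$,
\[
|J_th|^2=\sum_{a,b}\alpha_a\alpha_b\E_{(\by,\by')\sim\Pi_{a,b}}[h(\by)h(\by')]\le9^t\E_{\by\sim\mu_t}[h(\by)^2].
\]
\item[(iv)] If $\deg p\le w$, the spectral norms of the coordinates of $x\mapsto J_tp_x$ sum to at most $3^t2^w\spn p$. Those of $Z_tq$ sum to at most $K^t2^{2L}\spn{q^{\le2L}}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $M_t(x)=\max_i|J_t(\tg_i)_x|^2$. For every $(k,\zeta)$-dominated $\nu$ and $1\le t\le2w$, we have $\int M_t\,d\nu\le5\beta^t$.
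\end{lemma}

\begin{lemma}[The first satisfied gate]\label{lem:tail}
For $y\in\bits^n$ let $H^y(x)=\sum_iW_i(x)g_i(xy)$. Then $\|(H^y)^{\ge L/2}\|^2\le\tau$. In particular, taking $y=(1,\dots,1)$ gives $\|f^{\ge L/2}\|^2\le\tau$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} from the ingredients}

Take $P=\Phi f$. It has degree at most $2L$ and mean $\E[f]$, and its spectral norm is $(\log m)^{O(L)}\le\varepsilon/\zeta$ by Fact~\ref{fact:ac0}(b). Fix a dominated $\nu$, and put $\bar f=1-f$.

We first bound some minor terms. Let $q$ be $\bar f$ or one of the $W_j$. Both $q$ and $g_iq$ lie in $\cC(d,2m)$, and $\Phi(\tg_iq)=\Phi(\tg_i\,q^{\le3L})$. So $\Phi q$, $\Phi(\tg_iq)$ and $\Phi(e_iq)$ all have spectral norm $(\log m)^{O(L)}$. Since $|q|\le1$, we have $\|\Phi q\|\le1$ and $\|\Phi(e_iq)\|^2\le\xi$. Domination and Cauchy--Schwarz give
\begin{equation}\label{eq:minor}
\int\big(|e_i|\,|\Phi q|+|\Phi(e_iq)|\big)\,d\nu\le4\sqrt\xi .
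\end{equation}

\noindent{\bf Where $f=1$.}
Here $|f-P|=|\Phi\bar f|$. Since $g_i\bar f=0$ identically, at any point with $g_i=1$ we have
\[
\Phi\bar f=-[\Phi,\tg_i]\bar f-\Phi(e_i\bar f)+e_i\Phi\bar f .
\]
By Lemma~\ref{lem:expand}(i), the commutator is at most $\sum_t\sqrt{M_t}\,|Z_t\bar f|$ in absolute value, whichever gate $i$ is satisfied. By parts (ii) and (iv) and Lemma~\ref{lem:tail}, $\int|Z_t\bar f|^2\,d\nu\le K^{2t}\tau+\zeta_*$. Now Cauchy--Schwarz, Lemma~\ref{lem:max}, \eqref{eq:minor} and $K\sqrt\beta\le1/2$ give
\begin{equation}\label{eq:ones}
\int f\,|f-P|\,d\nu\le\sum_{t\ge1}\sqrt{5\beta^t}\,\big(K^t\sqrt\tau+\sqrt{\zeta_*}\big)+4m\sqrt\xi\le3\sqrt\tau+5m\sqrt\xi .
\end{equation}

\noindent{\bf Where $f=0$.}
Let $Y=\sum_i[\Phi,\tg_i]W_i$. Since $W_i=g_iW_i=\tg_iW_i+e_iW_i$,
\[
P=Y+\sum_i\tg_i\,\Phi W_i+\sum_i\Phi(e_iW_i).
\]
Where $f=0$ we have $\tg_i=-e_i$ for every $i$. The polynomial $Y$ has degree at most $3L$ and spectral norm $(\log m)^{O(L)}$. So \eqref{eq:minor} and domination give
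\begin{equation}\label{eq:zeros}
\int\bar f\,|f-P|\,d\nu\le\sqrt{2(\|Y\|^2+\zeta_*)}+4m\sqrt\xi .
\end{equation}

It remains to bound $\|Y\|$, which concerns only the uniform distribution. Define $V_t(x)=\sum_iW_i(x)\,J_t(\tg_i)_x$. Each $[\Phi,\tg_i]$ is skew-adjoint, so by Lemma~\ref{lem:expand}(i),
\[
\|Y\|^2=-\sum_i\E\big[W_i\cdot[\Phi,\tg_i]Y\big]=-\sum_t\E\langle V_t(\bx),Z_tY(\bx)\rangle .
\]
By Lemma~\ref{lem:expand}(ii), only the part of $V_t$ of degree at least $L/2$ contributes. Writing $v_t=\E|V_t^{\ge L/2}(\bx)|^2$, we get
\[
\|Y\|\le\sum_tK^t\sqrt{v_t}.
\]

We bound $v_t$ in two ways. First, $|V_t|^2\le M_t$ pointwise, so $v_t\le5\beta^t$ by Lemma~\ref{lem:max} for the uniform distribution.

Second, let $\tilde H^y(x)=\sum_iW_i(x)\tg_i(xy)$. Then $V_t(x)$ is $J_t$ applied to the function $y\mapsto\tilde H^y(x)$, and Fourier projection in $x$ commutes with $J_t$. Also $\|\tilde H^y-H^y\|^2\le\sum_i\|e_i\|^2\le m\xi\le\tau$. Lemmas~\ref{lem:expand}(iii) and~\ref{lem:tail} therefore give
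\[
v_t\le9^t\E_{\by\sim\mu_t}\big\|(\tilde H^{\by})^{\ge L/2}\big\|^2\le4\tau\cdot9^t .
\]

The geometric mean of the two bounds yields $\sqrt{v_t}\le(20\tau)^{1/4}(9\beta)^{t/4}$. Since $K(9\beta)^{1/4}\le1/2$, we conclude that $\|Y\|\le(20\tau)^{1/4}\le\varepsilon/40$. Finally $m\sqrt\xi\le m^{-24}\le\varepsilon/100$, so the right sides of \eqref{eq:ones} and \eqref{eq:zeros} sum to less than $\varepsilon$.\qed

\subsection{Expanding the commutator: Proof of Lemma~\ref{lem:expand}}\label{sec:expand}

\noindent{\bf The cutoff.}
Let $\kappa=\sum_{j=1}^{2w+1}1/j$ and $s_j=1/(4j\kappa)$. Let $\psi$ be the distribution function of $\frac14+\sum_{j=1}^{2w+1}\bm U_j$, where the $\bm U_j$ are independent and uniform on $[0,s_j]$. Then $\psi=0$ on $(-\infty,\frac14]$, $\psi=1$ on $[\frac12,\infty)$, and $\psi$ has $2w$ continuous derivatives. Differentiating a convolution with the uniform density on $[0,s_j]$ turns that convolution into a difference quotient of step $s_j$. Hence, for $1\le t\le2w$,
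\[
|\psi^{(t)}|\le\prod_{j\le t}\frac2{s_j}=t!\,(8\kappa)^t\le t!\,(K/e^2)^t ,
\]
where the last step uses $w\le(\log m)^d$. Put $u=1/L$ and $\varphi(s)=\psi(e^{-us})$ for real $s$. Then $\varphi(s)=1$ for $s\le L\ln2$, and $\varphi(s)=0$ for $s\ge L\ln4$.

\medskip\noindent{\bf Interpolation.}
List the integers in $[-w,w]$ as $D_0=0,D_1,\dots,D_{2w}$, and let
\[
N_t(z)=\prod_{j=0}^{t-1}(z-e^{-uD_j})=\sum_{a=0}^t\alpha_az^a .
\]
We suppress the dependence of $\alpha_a$ on $t$. Since $uw\le1/10$, we have $\sum_a|\alpha_a|\le3^t$. For $s\ge0$, let $c_t(s)$ be the divided difference of $z\mapsto\psi(e^{-us}z)$ at the nodes $e^{-uD_0},\dots,e^{-uD_t}$. Newton's interpolation formula says that for every integer $D\in[-w,w]$,
\begin{equation}\label{eq:newton}
\varphi(s+D)-\varphi(s)=\sum_{t=1}^{2w}c_t(s)\,N_t(e^{-uD}).
\end{equation}
The mean value theorem for divided differences gives $|c_t(s)|\le(K/e^2)^t$. If $s\notin[L/2,2L]$, then $\varphi$ is constant on $[s-w,s+w]$, so $c_t(s)=0$ for $t\ge1$.

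\medskip\noindent{\bf The maps.}
Let $\sigma_a=e^{2au}-1$, so $0\le\sigma_a\le\sigma_t\le1$ for $a\le t\le2w$. With coordinates indexed by $A\subseteq[n]$, and with $0^0=1$, define
\begin{align*}
(J_th)_A&=\sigma_t^{-|A|/2}\sum_{a=0}^t\alpha_a\,\sigma_a^{|A|}\sum_{T\supseteq A}e^{-au|T|}\,\hat h(T),\\
(Z_tq(x))_A&=\sigma_t^{|A|/2}\sum_{S\supseteq A}c_t(|S|)\,\hat q(S)\chi_S(x).
\end{align*}
Part (iv) is immediate, since a set of size $s$ has $2^s$ subsets.

For part (i), by bilinearity take $p=\chi_T$ with $|T|\le w$, and $q=\chi_S$. Then
\[
[\Phi,p]q=\big(\varphi(|S|+D)-\varphi(|S|)\big)\chi_T\chi_S,\qquad D=|T|-2|S\cap T|\in[-w,w].
\]
Substitute $e^{-auD}=e^{-au|T|}\sum_{A\subseteq S\cap T}\sigma_a^{|A|}$ into \eqref{eq:newton}, and use $\widehat{p_x}(T)=\chi_T(x)$.

For part (ii), Parseval's identity gives
\[
\E|Z_tq(\bx)|^2=\sum_S(1+\sigma_t)^{|S|}c_t(|S|)^2\hat q(S)^2 .
\]
Only sets with $L/2\le|S|\le2L$ contribute, and for these $(1+\sigma_t)^{|S|}=e^{2tu|S|}\le e^{4t}$.

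For part (iii), let $\pi_{a,b}$ be the measure on $\bits^2$ given by
\begin{equation}\label{eq:pi}
\pi_{a,b}(y,y')=\tfrac14\big(1+\rho_ay+\rho_by'+\gamma_{a,b}\,yy'\big),\qquad\rho_a=e^{-au},\qquad\gamma_{a,b}=\rho_a\rho_b\Big(1+\frac{\sigma_a\sigma_b}{\sigma_t}\Big),
\end{equation}
and let $\Pi_{a,b}=\pi_{a,b}^{\otimes n}$. Expanding the square and summing over $A$ gives
\begin{equation}\label{eq:gram}
\begin{split}
\sum_A(J_th)_A^2&=\sum_{a,b}\alpha_a\alpha_b\sum_{T,T'}\hat h(T)\hat h(T')\,\rho_a^{|T|}\rho_b^{|T'|}\Big(1+\frac{\sigma_a\sigma_b}{\sigma_t}\Big)^{|T\cap T'|}\\
&=\sum_{a,b}\alpha_a\alpha_b\int h(y)h(y')\,d\Pi_{a,b}.
\end{split}
\end{equation}
To see that $\pi_{a,b}$ is a probability distribution, assume by symmetry that $a\le b$. Since $1\le1+\sigma_a\sigma_b/\sigma_t\le\rho_a^{-2}$,
\[
\rho_a+\rho_b-1\le\rho_a\rho_b\le\gamma_{a,b}\le\rho_b/\rho_a\le1-\rho_a+\rho_b .
\]
So all four masses are nonnegative. Finally, bound $|h(y)h(y')|$ by $(h(y)^2+h(y')^2)/2$ in \eqref{eq:gram}. This gives the inequality in (iii), where $\mu_t$ picks $a$ with probability proportional to $|\alpha_a|$ and then draws independent bits of mean $\rho_a$.\qed

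\subsection{The maximal inequality: Proof of Lemma~\ref{lem:max}}

We first bound moments under the uniform distribution.

\begin{lemma}\label{lem:moments}
Let $g\in\cC(d-1,m)$ and $\tg=g^{\le w}$.
\begin{enumerate}
\item[(a)] For $1\le t\le2w$, we have $\E|J_t\tg_{\bx}|^2\le(\beta/2)^t$.
\item[(b)] For $1\le t\le\ell$ and $r=\lceil\ell/t\rceil$, we have $\E|J_tg_{\bx}|^{4r}\le2(\beta/2)^{2tr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep $t$ and the integers $D_j$ fixed, and let $u$ vary over the complex disc $|u|\le u_0:=10^{-4}/w$. This disc contains $1/L$. The quantities $\alpha_a$, $\sigma_a$, $\rho_a$ and $\gamma_{a,b}$ become functions of $u$. Let $B(h;u)$ be the last expression in \eqref{eq:gram}, so that $B(h;1/L)=|J_th|^2$.

On the disc, $t|u|\le2\cdot10^{-4}$ and $a|u|\le|\sigma_a|\le3a|u|$. Hence $\sigma_a\sigma_b/\sigma_t$ is analytic, with modulus at most $9t|u|$, and so $B(h;\cdot)$ is analytic. We still have $\sum_a|\alpha_a|\le3^t$. Formula \eqref{eq:pi} now defines a complex measure of total mass $1$. Writing $\pi_0$ for the point mass at $(1,1)$,
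\begin{equation}\label{eq:tv}
\|\pi_{a,b}-\pi_0\|_1\le|\rho_a-1|+|\rho_b-1|+|\gamma_{a,b}-1|\le25t|u| .
\end{equation}

\emph{$B(h;u)$ vanishes to order at least $t$ at $u=0$.} The algebra in \eqref{eq:gram} shows that for $u\ne0$,
\[
B(h;u)=\sum_A\sigma_t^{-|A|}b_A(u)^2,\qquad b_A(u)=\sum_{T\supseteq A}\hat h(T)\sum_a\alpha_a\,(e^{2au}-1)^{|A|}e^{-au|T|}.
\]
Clearly $b_A$ vanishes to order at least $|A|$. Expanding $(e^{2au}-1)^{|A|}$ writes $b_A$ as a combination, with constant coefficients, of the products $N_t(e^{-uD})=\prod_{j<t}(e^{-uD}-e^{-uD_j})$ for various integers $D$. So $b_A$ also vanishes to order at least $t$. Thus $b_A^2$ vanishes to order at least $|A|+t$, while $\sigma_t$ has a simple zero. This proves the claim.

By the Schwarz lemma,
\begin{equation}\label{eq:schwarz}
|J_th|^2\le(Lu_0)^{-t}\max_{|u|=u_0}|B(h;u)|\le(\beta/100)^t\max_{|u|=u_0}|B(h;u)| .
\end{equation}
The same argument applies to an average of the functions $B(h;\cdot)$ over $h$.

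\emph{Part (a).} By orthogonality of the characters,
\[
\E[B(\tg_{\bx};u)]=\sum_{a,b}\alpha_a\alpha_b\sum_{|T|\le w}\hat g(T)^2\gamma_{a,b}^{|T|}.
\]
This has modulus at most $9^t(1+25tu_0)^w\le18^t$. Apply the averaged form of \eqref{eq:schwarz}.

\emph{Part (b).} Let $p=1/(32\lambda)$ and write $\pi_{a,b}=(1-p)\pi_0+p\,\pi'$. Then $\pi'$ has total mass $1$, and $\|\pi'\|_1\le1+25tu_0/p$ by \eqref{eq:tv}. Let $\bm R\subseteq[n]$ contain each coordinate independently with probability $p$. Expanding the product measure gives
\[
\int g(xy)g(xy')\,d\Pi_{a,b}=\E_{\bm R}\int g(xy)g(xy')\,d(\pi')^{\otimes\bm R},
\]
where on the right $y_i=y_i'=1$ outside $\bm R$.

Let $\Delta(R,x)$ be the decision-tree depth of $g$ after the coordinates outside $R$ are fixed according to $x$. The integrand on the right is computed by a $\{0,1\}$-valued tree that queries at most $2\Delta(R,x)$ of the pairs $(y_i,y_i')$. Unqueried pairs integrate to $1$. By induction on the depth, the integral therefore has modulus at most
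\[
\|\pi'\|_1^{2\Delta}\le\exp(1600\lambda tu_0\Delta)\le2^{t\Delta/\ell},
\]
where we used $w\ge\lambda\ell$. So \eqref{eq:schwarz} gives, for every $x$,
\[
|J_tg_x|^2\le(\beta/2)^t\,\E_{\bm R}\big[2^{t\Delta(\bm R,x)/\ell}\big].
\]
Raise this to the power $2r$, and use Jensen's inequality and $tr\le2\ell$. It remains to show that $\E[16^{\Delta(\bm R,\bx)}]\le2$. For uniform $\bx$, the pair $(\bm R,\bx)$ defines a $p$-random restriction. So Fact~\ref{fact:ac0}(a) bounds this expectation by $\sum_{s\ge0}16^s32^{-s}=2$.
\end{proof}

We now transfer these bounds to dominated measures.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
{\bf Case 1: $t>\ell$.} The coordinates of $x\mapsto J_t(\tg_i)_x$ have degree at most $w$, and Lemma~\ref{lem:expand}(iv) bounds their spectral norms. We bound the maximum by the sum. By domination, Lemma~\ref{lem:moments}(a) and $m\le2^t$,
\[
\int M_t\,d\nu\le m\big((\beta/2)^t+\zeta_*\big)\le2\beta^t .
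\]

{\bf Case 2: $t\le\ell$.} Let $r=\lceil\ell/t\rceil$, so $\ell\le tr\le2\ell$, and let $F_i(x)=|J_t(g_i)_x|^{2r}$. Raise the identity in Lemma~\ref{lem:expand}(iii) to the power $r$. This writes $F_i$ as a linear combination of products of $2r$ shifts of $g_i$, with total absolute weight at most $9^{tr}\le81^\ell$. By \eqref{eq:closure}, each product lies in $\cC(d-1,m^2)$.

Hence $\spn{F_i^{\le w}}\le(\log m)^{O(L)}$ by Fact~\ref{fact:ac0}(b). Also, \eqref{eq:inner} and the triangle inequality in $L^2(\nu)$ give $\int(F_i-F_i^{\le w})^2\,d\nu\le81^{2\ell}\xi$. Applying domination to $F_i^{\le w}$, and then Lemma~\ref{lem:moments}(b),
\[
\int F_i^2\,d\nu\le2\big(\|F_i\|^2+\zeta_*\big)+2\cdot81^{2\ell}\xi\le4\cdot4^{-\ell}\beta^{2tr}+2\zeta_*+2\cdot81^{2\ell}\beta^{6\ell}.
\]
Since $m\le2^\ell$, $2tr\le4\ell$ and $\beta\le10^{-3}$, the sum of these bounds over $i$ is at most $\beta^{2tr}$. By H\"older's inequality, as $\nu$ has mass at most $2$,
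\[
\int\max_i|J_t(g_i)_x|^2\,d\nu\le2\Big(\sum_i\int F_i^2\,d\nu\Big)^{1/(2r)}\le2\beta^t .
\]

Finally we pass from $g_i$ to $\tg_i$. Shifts of $\nu$ are dominated, so Lemma~\ref{lem:expand}(iii) and \eqref{eq:inner} give
\[
\int|J_t(e_i)_x|^2\,d\nu(x)\le9^t\E_{\by\sim\mu_t}\int e_i(x\by)^2\,d\nu(x)\le9^\ell\xi .
\]
Therefore $\int M_t\,d\nu\le4\beta^t+2m\,9^\ell\xi\le5\beta^t$.
\end{proof}

\subsection{The first satisfied gate: Proof of Lemma~\ref{lem:tail}}\label{sec:tail}

Fix $y$, and consider the ordered list of at most $2m$ tests
\[
g_1(x)g_1(xy),\quad g_1(x),\quad g_2(x)g_2(xy),\quad g_2(x),\quad\dots
\]
We have $H^y(x)=1$ exactly when some test is true and the first true test has an odd position. Every test lies in $\cC(d-1,m^2)$ by \eqref{eq:closure}.

Apply a $\frac1{2\lambda}$-random restriction. By Fact~\ref{fact:ac0}(a), all tests become decision trees of depth at most $7\ell$, except with probability $2m\cdot2^{-7\ell}\le2m^{-6}$. In that case, list their accepting paths, test by test. This gives an ordered DNF of width at most $7\ell$ whose first satisfied term determines the restricted $H^y$.

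Now apply a further $\frac1{126\ell}$-random restriction. By Fact~\ref{fact:switch}, the canonical tree has depth at least $s$ with probability at most $2^{-s}$. The two restrictions compose to a $\frac1{252\lambda\ell}$-random restriction, so Fact~\ref{fact:lmn} gives
\[
\|(H^y)^{\ge L/2}\|^2\le4m^{-6}+2\cdot2^{-\lfloor L/(504\lambda\ell)\rfloor}.
\]
This is at most $\tau$, because $\varepsilon\ge1/m$, $m$ is large, and $L\ge10^6\lambda\ell\log(1/\varepsilon)$.\qed

This completes the proof of Theorem~\ref{thm:main}.

\section{Bounded independence and generators: Proofs of Theorems~\ref{thm:LN} and~\ref{thm:prg}}\label{sec:prg}

Let $k$, $\zeta$ and $P$ be as in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:LN}]
A $2k$-wise independent distribution $\nu$ is $(k,0)$-dominated, and $\E_\nu[P]=\E[P]=\E[f]$. Hence $|\E_\nu[f]-\E[f]|\le\E_\nu|f-P|\le\varepsilon$.
\end{proof}

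\begin{proof}[Proof of Theorem~\ref{thm:prg}]
Let $\nu$ be a distribution with $|\E_\nu[\chi_S]|\le\zeta$ for all $1\le|S|\le2k$. Expanding $p^2$ in characters shows that $\nu$ is $(k,\zeta)$-dominated. Hence
\[
|\E_\nu[f]-\E[f]|\le\E_\nu|f-P|+\zeta\spn P\le2\varepsilon .
\]
Such a distribution can be generated explicitly from $O(\log(1/\zeta)+\log k+\log\log n)$ random bits \cite{NN93,AGHP92}, and $\log(1/\zeta)=Ck\log\log m$. Replace $\varepsilon$ by $\varepsilon/2$.
\end{proof}

\begin{remark}[Tightness of Theorem~\ref{thm:LN}]
We recall Mansour's example \cite{LV96}. For large $m$, parity on $b=\Omega((\log m)^{d-1})$ bits has a depth-$d$ circuit of size at most $\sqrt m$ with an OR at the top. Let $f$ be the OR of $t\le\sqrt m$ such parities on disjoint blocks, so that $\E[f]=1-2^{-t}$. Conditioning on the total parity of the $tb$ bits being odd gives a $(tb-1)$-wise independent distribution on which $f$ is always $1$. Take $t=\lceil\log(1/\varepsilon)\rceil-1$.
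\end{remark}

\end{document}
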